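\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\dt}{\,\mathrm{d}t}

\begin{document}

\title{An Asymptotic Weak Maximum Principle without Convexity\\ and with an Integral Nontriviality Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic weak maximum principle of Moreira and de Oliveira is a necessary condition for mixed constrained optimal control that needs no constraint qualification. It was proved under a weak continuity hypothesis that forces the dynamics to be affine in the control. Moreover, as we show, a single equality constraint can make it hold at every feasible process. We prove a stronger principle that addresses both limitations. It holds at every weak local minimizer, for Lipschitz data and arbitrary closed mixed, control and endpoint constraints. The controls converge uniformly and the residuals converge in norm. The nontriviality condition involves only the cost multiplier and the $L^1$ norm of the components of the costate on which the control acts. In the proof, a variance estimate takes the place of convexity. In the smooth case the principle has an exact converse. It yields an approximate Euler--Lagrange inclusion for every differential inclusion with closed graph, and nondegenerate exact conditions for equality state constraints of any order.
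\end{abstract}

\section{Introduction}

In nonlinear programming, every local minimizer satisfies the approximate KKT conditions of Andreani, Haeser and Mart\'inez \cite{AHM}, whatever the smooth constraints are. A constraint qualification is needed only to pass to the limit \cite{AMRS}. The proof penalizes the constraints and uses compactness. In infinite dimensions, compactness has to be replaced by an assumption: weak sequential continuity properties in B\"orgens et al.\ \cite{BKMW}, or lower semicontinuity of the cost relative to the constraints in Kruger and Mehlitz \cite{KM}. Continuous-time programs without dynamics are treated in \cite{MMO}.

Moreira and de Oliveira \cite{MO24} brought these ideas to optimal control with the Asymptotic Weak Maximum Principle (AWMP). In \cite{MO26} they identified the associated constraint qualification. We consider their problem in a more general form:
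\[
\begin{array}{ll}
\text{minimize} & \ell(x(t_0),x(t_1))\\
\text{over} & (x,u)\in W^{1,1}([t_0,t_1];\R^n)\times L^1([t_0,t_1];\R^m)\ \text{ satisfying}\\
& \dot x(t)=f(t,x(t),u(t))\ \text{ a.e.},\\
& G(t,x(t),u(t))\in\Lambda(t),\quad u(t)\in U(t)\ \text{ a.e.},\\
& (x(t_0),x(t_1))\in C.
\end{array}
\tag{P}
\]
The \emph{standard case} is $G=(b,g)$ and $\Lambda=\{0\}\times\R^{m_g}_-$, that is, $b=0$ and $g\le0$.

Two things keep AWMP from playing the role that its finite-dimensional model plays. First, it rests on Hypothesis (H7) of \cite{MO26}, which asks the integrated dynamics to be completely continuous and the constraint violation to be weakly lower semicontinuous. Testing on rapidly switching controls shows that $f$ must then be affine in $u$ near the reference process. Without such a hypothesis, oscillating controls can be almost feasible and cheaper than the minimizer, and the usual penalization argument breaks down.

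Second, the nontriviality condition $\lambda_k+\|p^k\|_\infty=1$ can be met by a costate that is a thin spike. As a result, AWMP holds at every feasible process of any problem that contains, for instance, the constraint $x_1=0$ or the constraint $u_1=x_1$ (Proposition \ref{P:empty}).

Our main result, Theorem \ref{T:main}, deals with both points. Every weak local minimizer of (P) satisfies an asymptotic maximum principle in which
\begin{equation}\label{E:norm}
\lambda_k+\int_{t_0}^{t_1}|F(t)^Tp^k(t)|\dt=1 .
\end{equation}
Here the columns of $F$ span the directions in which the control can change the velocity. The multipliers of the mixed and endpoint constraints, the remaining components of the costate, and even $\|p^k\|_\infty$ may be unbounded, and the residuals still tend to zero in $L^1$. The data need only be Lipschitz and the sets closed. Theorem \ref{T:converse} gives the exact meaning of the principle in the smooth case: it fails precisely when the cost can be lowered, and small errors in the dynamics corrected, at a uniform linear rate.

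The exact maximum principles for (P) all restrict the mixed constraints. Clarke and de Pinho \cite{CdP} use a bounded slope condition, and Li and Ye \cite{LY} use calmness with a weak basic constraint qualification. The Dubovitskii--Milyutin theory, presented by Dmitruk and Osmolovskii \cite{DO}, allows nonregular inequalities but requires the equalities to have full rank in $u$. It also passes through approximate multipliers, but their normalization includes the multipliers of the constraints. Becerril and de Pinho \cite{BdP} assume a closed range, and Becerril and Cortez \cite{BC} show that the resulting conditions can degenerate. For differential-algebraic equations, the index is usually prescribed \cite{dPV,Gerdts}. Theorem \ref{T:main} has no hypothesis of any of these kinds.

The proof penalizes over short steps. A step of length $\tau$ may end at a relaxed control, but its variance is only $O(\tau^2)$. Choosing one point of its support restores the mixed constraints exactly and adds $O(\tau^2)$ to the \emph{square} of the error in the dynamics. If there are no multipliers satisfying \eqref{E:norm}, each step also reduces that error to first order in $\tau$, and the iteration converges in norm. The choice of the point is the elementary estimate behind Blackwell's approachability theorem \cite{Blackwell}, and the iteration is of Lyusternik--Graves type \cite{Ioffe}.

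Section \ref{S:prel} fixes the notation and explains the degeneracy of AWMP. Section \ref{S:main} proves the new principle and its converse. Section \ref{S:crit} gives criteria for normality and for exact conditions. Section \ref{S:concl} states what remains open.

\section{Preliminaries}\label{S:prel}

The Euclidean norm is $|\cdot|$ and the closed unit ball is $B$. Integrals are over $[t_0,t_1]$, and relations between functions of $t$ hold almost everywhere. We write $\Nc_S$ and $\Nc^P_S$ for the limiting and proximal normal cones, and $\partial$ for the limiting subdifferential. Thus $\co\partial$ is Clarke's generalized gradient, and $\overline{\co}\,\Nc_S$ is the polar of Clarke's tangent cone. We use the standard calculus and measurable selection theorems for these objects \cite{Clarke83,RW}. The Pontryagin function is
\[
\Hc(t,x,p,\mu,u):=p\cdot f(t,x,u)+\mu\cdot G(t,x,u).
\]

For $z=(x,u)$, put $Ez:=(x(t_0),x(t_1))$, $\ell(z):=\ell(Ez)$ and
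\[
w_z(t):=\dot x(t)-f(t,x(t),u(t)),\qquad G_z(t):=G(t,x(t),u(t)).
\]
We call $w_z$ the \emph{defect} of $z$. Throughout, $\bar z=(\bar x,\bar u)$ is a feasible process and $\Omega_\delta(t):=\bar z(t)+\delta B$. It is a \emph{weak local minimizer} if, for some $\delta'>0$, it minimizes $\ell$ among the feasible processes with $z(t)\in\Omega_{\delta'}(t)$. The following hypotheses are always in force, for some $\delta>0$.
\begin{itemize}
\item[(A1)] $f$ and $G$ are measurable in $t$. There is an integrable function $L\ge1$ such that $f(t,\cdot,\cdot)$ and $G(t,\cdot,\cdot)$ are $L(t)$-Lipschitz on $\Omega_\delta(t)$.
\item[(A2)] $U$ and $\Lambda$ are measurable and have closed values.
\item[(A3)] $C$ is closed and $\ell$ is Lipschitz near $E\bar z$.
\end{itemize}

We also fix a \emph{control channel}, by which we mean a measurable $n\times l$ matrix function $F$ with operator norm $|F|\le L$ and
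\begin{equation}\label{E:channel}
f(t,x,u)-f(t,x,u')\in|u-u'|\,F(t)B\quad\text{for }(x,u),(x,u')\in\Omega_\delta(t).
\end{equation}
This is not a hypothesis, because $F=LI$ always qualifies. A smaller channel gives a stronger theorem. For $\dot x_1=x_2$, $\dot x_2=\varphi(t,x,u)$ one can take $F=L\binom{0}{I}$.

We use the norms
\[
\|w\|_L:=\|w/L\|_\infty,\qquad \|z\|:=\max\{|x(t_0)|,\ \|\dot x\|_L,\ \|u\|_\infty\}.
\]
With $c_0:=2+\|L\|_1$ we have $|z(t)|\le c_0\|z\|$. Fix $\delta_0>0$ such that $c_0\delta_0<\delta$ and $\ell$ is Lipschitz on $E\bar z+3c_0\delta_0B$. Then
\[
Z:=\{z:\ \|z-\bar z\|\le\delta_0,\ u(t)\in U(t),\ Ez\in C\}
\]
is a complete metric space, and on it
\begin{equation}\label{E:lip}
\|w_z-w_{z'}\|_L\le(1+c_0)\|z-z'\|,\qquad \|G_z-G_{z'}\|_L\le c_0\|z-z'\|.
\end{equation}
Given a measurable function $a$, we call $z\in Z$ \emph{$a$-admissible} if $G_z(t)-a(t)\in\Lambda(t)$. The feasible processes in $Z$ are the $0$-admissible pairs with zero defect.

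Asymptotic conditions are built from the adjoint and transversality inclusions with residuals $\varepsilon,\eta,\vartheta$:
\begin{align}
(-\dot p,\zeta)-(\varepsilon,\eta)&\in\co\partial_{x,u}\Hc(t,x,p,\mu,u),\label{E:adj}\\
(p(t_0),-p(t_1))-\vartheta&\in\lambda\,\partial\ell(Ez)+\Nc_C(Ez).\label{E:tr}
\end{align}
The setting of \cite{MO24,MO26} is the standard case, with $(b,g)$ continuously differentiable in $(x,u)$ and $U_\delta(t):=U(t)\cap(\bar u(t)+\delta B)$ convex.

\begin{definition}[{\cite[Definitions 2.2 and 2.3]{MO26}}]\label{D:old}
In that setting, $\bar z$ is an \emph{asymptotic extremal} if, for some $\delta>0$, there is a sequence of solutions of \eqref{E:adj}--\eqref{E:tr}, with $\lambda_k\ge0$ and integrable $\zeta^k$ and $\mu^k=(q^k,r^k)$, such that:
\begin{itemize}
\item[(i)] $x^k\to\bar x$ uniformly, $u^k\to\bar u$ in $L^1$, $(\varepsilon^k,\eta^k)\rightharpoonup0$ in $L^1$, and $\vartheta^k\to0$;
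\item[(ii)] $\zeta^k\in\Nc_{U_\delta(t)}(u^k)$, $r^k\le0$, and $r^k_j\max\{-g_j(t,x^k,u^k),0\}\to0$ for each $j$;
\item[(iii)] $\lambda_k+\|p^k\|_\infty=1$.
\end{itemize}
\end{definition}

AWMP \cite[Theorem 2.4]{MO26} states that, under (H7), weak local minimizers are asymptotic extremals. This conclusion can be empty even for regular problems.

\begin{proposition}\label{P:empty}
In the setting of Definition \ref{D:old}, suppose that $b_1(t,x,u)=\xi\cdot x+\varphi(t,u)$ with $|\xi|=1$. Then $\bar z$ is an asymptotic extremal, whatever the cost is.
\end{proposition}

\begin{proof}
Let $\psi_k$ be a tent function of height one, supported on an interval $I_k\subset(t_0,t_1)$ whose length tends to zero. Take $x^k=\bar x$, $\lambda_k=0$, $p^k=\psi_k\xi$ and $q_1^k=-\dot\psi_k$, and let the other components of $\mu^k$ vanish. Off $I_k$ put $u^k=\bar u$. On $I_k$ let $u^k(t)$ be a measurable maximizer of $q_1^k(t)\varphi(t,\cdot)$ over $U_{\delta/2}(t)$. Then $\zeta^k:=q^k_1\nabla_u\varphi(t,u^k)$ is normal to $U_{\delta/2}(t)$ at $u^k$. Inclusion \eqref{E:tr} holds with $\vartheta^k=0$. Inclusion \eqref{E:adj} holds with $|(\varepsilon^k,\eta^k)|\le L\psi_k$, which tends to zero in $L^1$.
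\end{proof}

When $\varphi=0$ one can take $u^k=\bar u$ in this proof. So a stronger convergence of the processes is not enough, and (iii) itself must change.

\section{An Integral Asymptotic Principle for Mixed Constrained Optimal Control}\label{S:main}

\begin{definition}\label{D:mult}
Let $z$ be $a$-admissible and let $\kappa>0$. A triple $(\lambda,p,\mu)\in[0,\infty)\times W^{1,1}\times L^\infty$ is a \emph{$\kappa$-multiplier at $(z,a)$} if
\begin{equation}\label{E:mu}
-\mu(t)\in\Nc^P_{\Lambda(t)}(G_z(t)-a(t))
\end{equation}
and \eqref{E:adj}--\eqref{E:tr} hold for some $\zeta,\varepsilon,\eta\in L^1$ and $\vartheta\in\R^{2n}$ with
\begin{equation}\label{E:res}
\zeta(t)\in\overline{\co}\,\Nc_{U(t)}(u(t)),\qquad \|(\varepsilon,\eta)\|_1+|\vartheta|\le\kappa .
\end{equation}
It is \emph{normalized} if $\lambda+\|F^Tp\|_1=1$.
\end{definition}

\begin{definition}\label{D:new}
The process $\bar z$ is an \emph{integral asymptotic extremal} if there are normalized $\kappa_k$-multipliers $(\lambda_k,p^k,\mu^k)$ at pairs $(z^k,a^k)$ with
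\[
\kappa_k+\|z^k-\bar z\|+\|a^k\|_L\to0 .
\]
It is \emph{complementary} if the sequence can be chosen so that also $|a^k|=\dist(G_{z^k},\Lambda)$ and
\begin{equation}\label{E:compl}
w_{z^k}=Fe^k+\varrho^k,\qquad \|e^k\|_\infty+\int\big(|p^k||\varrho^k|+|\mu^k||a^k|\big)\dt\to0
\end{equation}
for some measurable $e^k$ and $\varrho^k$.
\end{definition}

Condition \eqref{E:compl} is modelled on the complementary approximate KKT condition of \cite{AMS}.

We need three lemmas. The first extracts multipliers from an approximate minimizer of a quadratic penalty.

\begin{lemma}\label{L:stat}
Let $K,\kappa>0$ and let $\chi:\R\to\R$ be nondecreasing and $C^1$. Let $z\in Z$ satisfy $\|z-\bar z\|<\delta_0$, and let $\hat w,\hat G$ be measurable with $\|w_z-\hat w\|_L+\|G_z-\hat G\|_L<\infty$. Suppose that $z$ minimizes $\chi(\ell(z'))+I(z')+\kappa\|z'-z\|$ over $z'\in Z$, where
\[
I(z'):=\frac K2\int\frac{|w_{z'}-\hat w|^2+|G_{z'}-\hat G|^2}{L}\dt .
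\]
Put $\lambda:=\chi'(\ell(z))$, $\tilde p:=K(w_z-\hat w)/L$ and $\mu:=-K(G_z-\hat G)/L$. Then there is $p\in W^{1,1}$ with $\|L(p-\tilde p)\|_1\le2\kappa$ such that \eqref{E:adj}, \eqref{E:tr} and \eqref{E:res} hold, with $2\kappa$ in place of $\kappa$.
\end{lemma}

\begin{proof}
Let $T(t)$ be the Clarke tangent cone to $U(t)$ at $u(t)$. Let $\mathcal T$ be the convex cone of all $y=(\xi,v)$ with $\|y\|<\infty$ and $v(t)\in T(t)$. Let $\Sigma$ be the set of measurable selections $\sigma=(\sigma_x,\sigma_u)$ of $\co\partial_{x,u}\Hc(t,x,\tilde p,\mu,u)$. Since $\tilde p$ and $\mu$ are bounded, $\Sigma$ is nonempty, convex and weakly compact in $L^1$. Define
\[
A(y,\sigma):=\int(\tilde p\cdot\dot\xi-\sigma\cdot y)\dt+2\kappa\|y\|,\qquad A(y):=\max_{\sigma\in\Sigma}A(y,\sigma).
\]

\emph{Step 1: variations.} Put $\gamma:=Ez$. Let $y\in\mathcal T$, $\tau_j\downarrow0$ and $\gamma_j\in C$ satisfy $(\gamma_j-\gamma)/\tau_j\to Ey$. We claim that
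\begin{equation}\label{E:dini}
\liminf_{j\to\infty}\frac{\chi(\ell(\gamma_j))-\chi(\ell(\gamma))}{\tau_j}+A(y)\ge0 .
\end{equation}
Let $u+\tau_jv_j$ be a measurable nearest point of $U(t)$ to $u+\tau_jv$. Then $|v_j|\le2|v|$ and $v_j\to v$ almost everywhere. Adding to $\xi$ affine functions that tend to zero, we obtain $y_j=(\xi_j,v_j)$ with $Ey_j=(\gamma_j-\gamma)/\tau_j$. Thus $z_j:=z+\tau_jy_j\in Z$ for large $j$, and $\limsup\|y_j\|\le2\|y\|$. Expanding the squares and using \eqref{E:lip} gives
\[
I(z_j)-I(z)=\int\big[\tau_j\tilde p\cdot\dot\xi_j-\Hc(t,x_j,\tilde p,\mu,u_j)+\Hc(t,x,\tilde p,\mu,u)\big]\dt+O(\tau_j^2).
\]
By Fatou's lemma and measurable selection,
\[
\limsup_{j\to\infty}\frac{I(z_j)-I(z)}{\tau_j}\le\max_{\sigma\in\Sigma}\int(\tilde p\cdot\dot\xi-\sigma\cdot y)\dt .
\]
The minimality of $z$ now gives \eqref{E:dini}.

\emph{Step 2: endpoints.} For $\gamma'\in\R^{2n}$, put $\Theta(\gamma'):=\inf\{A(y):y\in\mathcal T,\ Ey=\gamma'\}$. This function is sublinear and never equals $+\infty$. Taking $\gamma_j=\gamma$ in \eqref{E:dini} shows that $\Theta(0)=0$, so $\Theta$ is finite and hence Lipschitz. By \eqref{E:dini}, zero is a Fr\'echet subgradient at $\gamma$ of the sum of $\chi\circ\ell$, $\Theta(\cdot-\gamma)$ and the indicator function of $C$. The sum and chain rules give
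\[
\omega=(\omega_0,\omega_1)\in\lambda\,\partial\ell(\gamma)+\Nc_C(\gamma)\quad\text{with}\quad-\omega\in\partial\Theta(0).
\]
Hence $\omega\cdot Ey+A(y)\ge0$ on $\mathcal T$. The function $A(y,\sigma)$ is convex in $y$, and it is affine and weakly continuous in $\sigma$. By the minimax theorem \cite{Sion}, one $\sigma\in\Sigma$ satisfies $\omega\cdot Ey+A(y,\sigma)\ge0$ for all $y\in\mathcal T$.

\emph{Step 3: the costate.} Define $p$ by $-\dot p=\sigma_x$ and $p(t_1)=-\omega_1$. Integration by parts turns the last inequality into
\[
(\omega_0-p(t_0))\cdot\xi(t_0)+\int(\tilde p-p)\cdot\dot\xi\dt-\int\sigma_u\cdot v\dt\ge-2\kappa\|y\| .
\]
Let $\pi(t)$ be the projection of $\sigma_u(t)$ onto $T(t)$. Since $\xi(t_0)$, $\dot\xi$ and $v$ can be chosen independently,
\[
|\omega_0-p(t_0)|+\|L(\tilde p-p)\|_1+\|\pi\|_1\le2\kappa .
\]
The function $\zeta:=\sigma_u-\pi$ takes values in the polar of $T(t)$. Replacing $\tilde p$ by $p$ moves $\co\partial_{x,u}\Hc$ by at most $L|p-\tilde p|$. So \eqref{E:adj} holds with $|(\varepsilon,\eta)|\le|\pi|+L|p-\tilde p|$, and \eqref{E:tr} holds with $\vartheta=(p(t_0)-\omega_0,0)$.
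\end{proof}

The second lemma makes one short step. Either it finds a multiplier, or it lowers the cost and keeps the mixed, control and endpoint constraints exactly. Estimate \eqref{E:var} is what replaces convexity.

\begin{lemma}\label{L:step}
Let $0<\kappa\le1/8$, $M:=1/(2\kappa)$ and $\tau>0$. Let $z^0$ be $a^0$-admissible with $\|z^0-\bar z\|+M\tau<\delta_0$. Let $d,e\in L^\infty([t_0,t_1];\R^l)$ with $\|d\|_\infty\le1$. Then there is $z\in Z$ with $\|z-z^0\|\le M\tau$ for which one of the following holds.
\begin{itemize}
\item[\rm(a)] There are $s\in[0,\tau]$, a function $a$ with $|a-a^0|=\dist(G_z-a^0,\Lambda)$, and a $2\kappa$-multiplier at $(z,a)$ such that, with $\varrho:=w_z-w_{z^0}-sFd$,
\[
\lambda-\int p\cdot Fd\dt\ge\frac14,\qquad \int\big(|p||\varrho|+|\mu||a-a^0|\big)\dt\le(3+c_0)\tau .
\]
\item[\rm(b)] $z$ is $a^0$-admissible, $\ell(z)\le\ell(z^0)-\tau$, and $w_z=w_{z^0}+F(e'-e)$ for a measurable $e'$ with
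\begin{equation}\label{E:var}
|e'(t)|^2\le|e(t)+\tau d(t)|^2+M^2\tau^2 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Give $Z\times[0,\tau]$ the complete metric $\kappa\|z-z'\|+\frac12|s-s'|$, and define the continuous function
\begin{align*}
\Pi(z,s):={}&\frac12\max\{\ell(z)-\ell(z^0)+s,0\}^2\\
&+\frac12\int\frac{|w_z-w_{z^0}-sFd|^2+\dist^2(G_z-a^0,\Lambda)}{L}\dt .
\end{align*}
For $K\in\mathbb N$, the function $K\Pi(z,s)-s$ is bounded below and vanishes at $(z^0,0)$. Ekeland's principle \cite{Ekeland} gives a point $(z_K,s_K)$ that minimizes
\begin{equation}\label{E:ek1}
K\Pi(z,s)-s+\kappa\|z-z_K\|+\tfrac12|s-s_K|
\end{equation}
and satisfies
\begin{equation}\label{E:ek2}
K\Pi(z_K,s_K)+\kappa\|z_K-z^0\|\le s_K/2\le\tau/2 .
\end{equation}
In particular, $\|z_K-z^0\|\le M\tau$.

\emph{Case 1: $s_K<\tau$ for some $K$.} Write $(z,s)=(z_K,s_K)$. Choose a measurable $a$ such that $G_z-a$ is a nearest point of $\Lambda$ to $G_z-a^0$. Put
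\[
\hat w:=w_{z^0}+sFd,\quad \hat G:=G_z-a+a^0,\quad \chi(\alpha):=\tfrac K2\max\{\alpha-\ell(z^0)+s,0\}^2 .
\]
We have $\dist(G_{z'}-a^0,\Lambda)\le|G_{z'}-\hat G|$, with equality at $z'=z$. Hence \eqref{E:ek1} shows that Lemma \ref{L:stat} applies. Its multiplier $\mu=-K(a-a^0)/L$ satisfies \eqref{E:mu}, so $(\lambda,p,\mu)$ is a $2\kappa$-multiplier at $(z,a)$.

Since $s<\tau$, the right derivative of \eqref{E:ek1} in $s$ is nonnegative. This reads $\lambda-\int\tilde p\cdot Fd\dt\ge1/2$. Replacing $\tilde p$ by $p$ changes the integral by at most $2\kappa\le1/4$, which proves the first inequality in (a).

By \eqref{E:ek2}, $\int(|\tilde p||\varrho|+|\mu||a-a^0|)\dt\le2K\Pi(z,s)\le\tau$. By \eqref{E:lip},
\[
\int|p-\tilde p||\varrho|\dt\le2\kappa\|\varrho\|_L\le2\kappa\big((1+c_0)M+1\big)\tau\le(2+c_0)\tau .
\]
Adding these two estimates proves the second inequality.

\emph{Case 2: $s_K=\tau$ for every $K$.} Then $\Pi(z_K,\tau)\to0$ by \eqref{E:ek2}. Along a subsequence, $x_K\to x$ uniformly, $\dot x_K\rightharpoonup\dot x$ in $L^1$, and the integrand of $\Pi$ tends to zero almost everywhere. The endpoints of $x$ lie in $C$ and have cost at most $\ell(z^0)-\tau$. Both $|x(t_0)-x^0(t_0)|$ and $\|\dot x-\dot x^0\|_L$ are at most $M\tau$.

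The compact set
\[
V(t):=\{v\in U(t):\ |v-u^0(t)|\le M\tau,\ G(t,x(t),v)-a^0(t)\in\Lambda(t)\}
\]
depends measurably on $t$ and contains every cluster point of $u_K(t)$. It is therefore nonempty, and the distance from $\dot x_K-w_{z^0}-\tau Fd$ to $\co f(t,x(t),V(t))$ tends to zero almost everywhere. This distance is bounded by a multiple of $L$, so its integral also tends to zero. The integral is a continuous convex function of $\dot x_K\in L^1$, and hence weakly lower semicontinuous. It follows that
\begin{equation}\label{E:relaxed}
\dot x-w_{z^0}-\tau Fd\in\co f(t,x(t),V(t)).
\end{equation}

Fix $t$ for which \eqref{E:relaxed} holds, and write its left side as a convex combination $\sum_i\alpha_if(t,x,v_i)$ with $v_i\in V(t)$. By \eqref{E:channel},
\[
f(t,x,v_i)=f(t,x,u^0)+F\phi_i\quad\text{with}\quad|\phi_i|\le M\tau .
\]
Put $\bar\phi:=\sum_i\alpha_i\phi_i$ and $e_i:=e+\tau d+\bar\phi-\phi_i$. Then $\dot x-f(t,x,v_i)=w_{z^0}+F(e_i-e)$. The cross terms cancel on averaging, so
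\[
\sum_i\alpha_i|e_i|^2=|e+\tau d|^2+\sum_i\alpha_i|\phi_i-\bar\phi|^2\le|e+\tau d|^2+M^2\tau^2 .
\]
Thus some $e_i$ satisfies \eqref{E:var}.

Consequently, the pairs $(v,e')\in V(t)\times\R^l$ that satisfy \eqref{E:var} and $\dot x-f(t,x,v)=w_{z^0}+F(e'-e)$ form a nonempty compact set, which depends measurably on $t$. A measurable selection $(u,e')$ gives (b) with $z=(x,u)$.
\end{proof}

The third lemma iterates the step with geometrically decreasing lengths.

\begin{lemma}\label{L:alt}
Let $0<\kappa\le1/8$ and $\beta>0$. Let $z^0$ be $a^0$-admissible with $\|z^0-\bar z\|+\beta/\kappa<\delta_0$, and let $\|e^0\|_\infty\le\beta$. Then there is $z\in Z$ with $\|z-z^0\|\le\beta/\kappa$ for which one of the following holds.
\begin{itemize}
\item[\rm(A)] There are a function $a$ with $|a-a^0|=\dist(G_z-a^0,\Lambda)$, a normalized $8\kappa$-multiplier at $(z,a)$, and a decomposition $w_z=w_{z^0}+F(e-e^0)+\varrho$ such that
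\[
\|e\|_\infty\le\beta,\qquad\int\big(|p||\varrho|+|\mu||a-a^0|\big)\dt\le4(3+c_0)\beta .
\]
\item[\rm(B)] $z$ is $a^0$-admissible, $w_z=w_{z^0}-Fe^0$, and $\ell(z)\le\ell(z^0)-\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $M:=1/(2\kappa)$, $\theta:=1/(1+M^2)$, $\beta_j:=(1-\theta)^{j/2}\beta$ and $\tau_j:=\theta\beta_j$. Then
\begin{equation}\label{E:sum}
\sum_{j\ge0}\tau_j=(1+\sqrt{1-\theta})\,\beta\in[\beta,2\beta].
\end{equation}
Suppose that $z^j$ is $a^0$-admissible and that
\[
w_{z^j}=w_{z^0}+F(e^j-e^0),\qquad\|e^j\|_\infty\le\beta_j,\qquad\|z^j-z^0\|\le M\sum_{i<j}\tau_i .
\]
This is true for $j=0$. By \eqref{E:sum}, we may apply Lemma \ref{L:step} at $z^j$ with $\tau=\tau_j$, $e=e^j$ and $d=-e^j/\beta_j$.

If (a) occurs, then $\lambda+\|F^Tp\|_1\ge1/4$. Dividing the multiplier by this number gives (A), with $e=(1-s/\beta_j)e^j$.

If (b) occurs, call its output $(z^{j+1},e^{j+1})$. Since $M^2\theta=1-\theta$, inequality \eqref{E:var} gives
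\[
\|e^{j+1}\|_\infty^2\le\big((1-\theta)^2+M^2\theta^2\big)\beta_j^2=(1-\theta)\beta_j^2=\beta_{j+1}^2,
\]
so the induction continues.

If (a) never occurs, then $\|z^{j+1}-z^j\|\le M\tau_j$ and $\ell(z^{j+1})\le\ell(z^j)-\tau_j$ for all $j$. Hence $z^j$ converges in $Z$ to some $z$, while $\|e^j\|_\infty\to0$. By \eqref{E:lip}, \eqref{E:sum} and the closedness of $\Lambda(t)$, the limit satisfies (B).
\end{proof}

\begin{theorem}[Integral Asymptotic Weak Maximum Principle]\label{T:main}
Let $\bar z$ be a weak local minimizer of {\rm(P)}, and assume {\rm(A1)--(A3)}. Then, for every control channel $F$, the process $\bar z$ is a complementary integral asymptotic extremal.
\end{theorem}

\begin{proof}
For large $k$, apply Lemma \ref{L:alt} with $z^0=\bar z$, $a^0=0$, $e^0=0$, $\kappa=1/k$ and $\beta=1/k^2$. Alternative (B) would give a feasible process in $\Omega_{c_0/k}(t)$ that is cheaper than $\bar z$. Hence (A) holds at some $(z^k,a^k)$ with $\|z^k-\bar z\|\le1/k$. Since $G_{\bar z}\in\Lambda$, \eqref{E:lip} gives $\|a^k\|_L\le c_0/k$. The other requirements of Definition \ref{D:new} are contained in (A).
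\end{proof}

\begin{corollary}
AWMP holds without Hypothesis {\rm(H7)}. The residuals $(\varepsilon^k,\eta^k)$ can be taken to be dominated by one integrable function, a property assumed as Hypothesis {\rm(H8)} in \cite{MO26}.
\end{corollary}

\begin{proof}
In the standard case, $G_{z^k}-a^k=(0,\min\{g,0\})$. So \eqref{E:mu} says that $r^k\le0$ and that $r_j^k=0$ where $g_j<0$. For large $k$, $\overline{\co}\,\Nc_U(u^k)=\Nc_{U_\delta}(u^k)$. Finally,
\[
1=\lambda_k+\|F^Tp^k\|_1\le c_0(\lambda_k+\|p^k\|_\infty).
\]
After division by $\lambda_k+\|p^k\|_\infty$, the residuals therefore still tend to zero in norm, and a subsequence is dominated.
\end{proof}

The Euler--Lagrange inclusion for nonconvex differential inclusions is known under Lipschitz-like hypotheses \cite{Clarke05}. Its approximate form needs none, and it needs no convexification of the normal cone.

\begin{corollary}
Let $S(t)\subset\R^{2n}$ be closed and measurable in $t$, and assume {\rm(A3)}. Let $\bar x$ be a local minimizer of $\ell$, for the $W^{1,\infty}$ distance, subject to $(x,\dot x)\in S(t)$ and $(x(t_0),x(t_1))\in C$. For every $\kappa>0$ there are a measurable selection $y(t)\in S(t)$ uniformly within $\kappa$ of $(\bar x,\dot{\bar x})$, a point $\gamma\in C$ within $\kappa$ of the endpoints of $\bar x$, a number $\lambda\ge0$ and an arc $p\in W^{1,1}$ such that $\lambda+\|p\|_1=1$ and
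\[
\int\dist\big((\dot p,p),\Nc^P_{S(t)}(y(t))\big)\dt+\dist\big((p(t_0),-p(t_1)),\lambda\partial\ell(\gamma)+\Nc_C(\gamma)\big)\le\kappa .
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{T:main} with $f=u$, $G=(x,u)$, $\Lambda=S$, $U=\R^n$, $L=1$ and $F=I$. Then \eqref{E:adj} reads $(\dot p,p)+(\varepsilon,\eta)=-\mu$.
\end{proof}

\begin{example}\label{Ex}
Minimize $x_2(1)$ on $[0,1]$ subject to
\[
\dot x_1=u,\qquad\dot x_2=-|u|^{3/2},\qquad x_1=0,\qquad|u|\le1,\qquad x(0)=0 .
\]
The only feasible process is $\bar z=0$. Controls that switch rapidly between $\pm\alpha$ make $x_1$ uniformly small and have cost $-\alpha^{3/2}$. So (H7) fails, and every quadratic penalization has a gap, even after a proximal term $\|u\|_2^2$ is added. Theorem \ref{T:main} applies with $L=2$ and $F=2I$.

This example also shows that a Weierstrass condition cannot be added to the theorem. For any sequence as in Definition \ref{D:new}, $p_2^k+\lambda_k\to0$ uniformly. Hence $1\le3\lambda_k+2\|p^k_1\|_1+o(1)$, and
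\[
\int\Big[\max_{|v|\le1}p^k\cdot f(v)-p^k\cdot f(u^k)\Big]\dt\ge\|p_1^k\|_1+\lambda_k-o(1)\ge\frac13-o(1).
\]
That the Weierstrass condition can fail for nonconvex differential-algebraic systems was observed by de Pinho and Vinter \cite{dPV}.
\end{example}

We now determine exactly which processes the principle excludes. The statement has the form of the dual criteria for metric regularity \cite{Ioffe}, but no regularity is asked with respect to the mixed or endpoint constraints.

\begin{definition}
The process $\bar z$ is \emph{uniformly improvable} if there are $\delta_1,N>0$ with the following property. Whenever $z$ is $a$-admissible, $\|z-\bar z\|+\|a\|_L\le\delta_1$, $0<\beta\le\delta_1$ and $\|e\|_\infty\le\beta$, there is an $a$-admissible $z'$ with
\[
\|z'-z\|\le N\beta,\qquad w_{z'}=w_z-Fe,\qquad\ell(z')\le\ell(z)-\beta .
\]
\end{definition}

\begin{theorem}\label{T:converse}
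A feasible process that is not an integral asymptotic extremal is uniformly improvable. The converse holds if $\ell$, $f(t,\cdot,\cdot)$ and $G(t,\cdot,\cdot)$ are continuously differentiable and $C$ and $U(t)$ are convex. The sets $\Lambda(t)$ may be arbitrary closed sets.
\end{theorem}

\begin{proof}
Suppose that $\bar z$ is not an integral asymptotic extremal. Then, for some $\kappa\in(0,1/8]$, there is no normalized $8\kappa$-multiplier at any $(z,a)$ with $\|z-\bar z\|+\|a\|_L\le\kappa$. In alternative (A) of Lemma \ref{L:alt} we have $\|z-z^0\|\le\beta/\kappa$ and $\|a-a^0\|_L\le c_0\beta/\kappa$. So (A) is impossible when $\|z^0-\bar z\|$, $\|a^0\|_L$ and $\beta$ are small. Alternative (B) is uniform improvability with $N=1/\kappa$.

Conversely, let $\bar z$ be uniformly improvable. Consider a normalized $\kappa$-multiplier at $(z,a)$, where $\|z-\bar z\|+\|a\|_L\le\delta_1$. Take $e=\beta F^Tp/|F^Tp|$, with $e=0$ where $F^Tp=0$. Let $z'$ be the corresponding pair, and let $\Delta$ denote increments from $z$ to $z'$. Then
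\[
\lambda\,\Delta\ell+\int p\cdot\Delta w\dt\le-\beta\big(\lambda+\|F^Tp\|_1\big)=-\beta .
\]
We have $p\cdot\Delta w=p\cdot\Delta\dot x-\Delta\Hc+\mu\cdot\Delta G$. Integrate by parts and use \eqref{E:adj}--\eqref{E:tr} with dominated convergence. As $\beta\downarrow0$, the left side above equals
\[
-(\vartheta+\omega)\cdot E\Delta z+\int\big[(\varepsilon,\eta)\cdot\Delta z-\zeta\cdot\Delta u+\mu\cdot\Delta G\big]\dt+o(\beta)
\]
for some $\omega\in\Nc_C(Ez)$. Convexity gives $\omega\cdot E\Delta z\le0$ and $\zeta\cdot\Delta u\le0$. Since $G_{z'}-a\in\Lambda$, relation \eqref{E:mu} and dominated convergence give $\int\mu\cdot\Delta G\dt\ge-o(\beta)$. Therefore
\[
-\beta\ge-2c_0N\kappa\beta-o(\beta),
\]
and $\kappa\ge1/(2c_0N)$. So $\bar z$ is not an integral asymptotic extremal.
\end{proof}

\section{Criteria for Normality and for Exact Conditions}\label{S:crit}

Theorem \ref{T:main} is of Fritz John type. We first give a condition under which the cost multiplier can be taken equal to one.

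\begin{definition}
There is \emph{no defect gap} at $\bar z$ if, for some $\delta_1>0$, we have $\liminf\ell(z^k)\ge\ell(\bar z)$ for every sequence of $0$-admissible pairs with $\|z^k-\bar z\|\le\delta_1$, $w_{z^k}=Fe^k$ and $\|e^k\|_\infty\to0$.
\end{definition}

Under the hypotheses of AWMP, this holds at every weak local minimizer, because (H7) makes the weak limits of such sequences feasible. It is a much weaker requirement, since the competitors must satisfy the mixed and endpoint constraints exactly. It holds in Example \ref{Ex} despite the relaxation gap: there $x_1^k=0$ forces $u^k=-2e^k_1\to0$.

\begin{theorem}\label{T:normal}
If there is no defect gap at $\bar z$, then there are $\kappa_k$-multipliers $(1,p^k,\mu^k)$ at pairs $(z^k,a^k)$ with $|a^k|=\dist(G_{z^k},\Lambda)$ and $\kappa_k+\|z^k-\bar z\|+\|a^k\|_L\to0$.
\end{theorem}

\begin{proof}
Fix a large $k$, and put $\kappa=1/k$ and $\beta=1/k^2$. Given $J\in\mathbb N$, apply Lemma \ref{L:step} up to $J$ times in succession, with $a^0=0$, $d=0$ and $\tau=\beta/J$. Start from $(\bar z,0)$, and use each output $(z,e')$ as the next input $(z^0,e)$. All points stay within $M\beta=1/(2k)$ of $\bar z$.

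If (b) occurs $J$ times, we reach a $0$-admissible $z$ with
\[
\ell(z)\le\ell(\bar z)-\beta,\qquad w_z=Fe,\qquad\|e\|_\infty^2\le M^2\beta^2/J .
\]
Since there is no defect gap, this cannot happen for every $J$. So (a) occurs at some step, and it gives $\lambda\ge1/4$. Dividing by $\lambda$ proves the claim with $\kappa_k=8/k$.
\end{proof}

We finally return to equality constraints, which can make Definition \ref{D:old} empty, and show that the new principle recovers exact conditions. Let $f$ and $G$ be independent of $t$, let $f$, $G$ and $\ell$ be $C^1$, and let $\bar u$ be bounded. Let $L$ and $F$ be constant, let $U$ be a fixed closed convex set, and let $\Lambda=\{0\}$.

We say that $G$ has \emph{order} $\nu\ge0$ if there are functions $h_0=G,h_1,\dots,h_\nu$ with the following properties.
\begin{itemize}
\item[(O1)] $h:=(h_0,\dots,h_{\nu-1})$ depends only on $x$ and is $C^2$, and $Dh(\bar x(t))$ is surjective for all $t$.
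\item[(O2)] $Dh_i\,f=h_{i+1}$ for $i<\nu$, and $Dh_i\,F=0$ for $i<\nu-1$.
\item[(O3)] There is $c>0$ such that $|q|\le c\dist\big(D_uh_\nu(x,u)^Tq,\Nc_U(u)\big)$ for all $q$ and all $(x,u)\in\Omega_\delta(t)$ with $u\in U$.
\end{itemize}
Order zero is a regular mixed constraint. A holonomic constraint on a fully actuated mechanical system has order two. Define the outer limit
\[
\mathcal K:=\limsup_{C\ni(\gamma_0,\gamma_1)\to E\bar z}\Big[\Nc_C(\gamma_0,\gamma_1)+\range Dh(\gamma_0)^T\times\range Dh(\gamma_1)^T\Big].
\]
When $\nu=0$, all terms containing $h$ are absent.

\begin{theorem}\label{T:exact}
Let $G$ have order $\nu$, and let $\bar z$ be a complementary integral asymptotic extremal. Then there are $\lambda\ge0$, $P\in W^{1,1}$ and $q\in L^\infty$ such that, along $\bar z$,
\begin{gather*}
-\dot P=f_x^TP+D_xh_\nu^Tq,\qquad f_u^TP+D_uh_\nu^Tq\in\Nc_U(\bar u),\\
(P(t_0),-P(t_1))\in\lambda\nabla\ell(E\bar z)+\mathcal K,\\
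Dh(\bar x(t_1))P(t_1)=0,\qquad\lambda+|P(t_1)|>0 .
\end{gather*}
\end{theorem}

\begin{proof}
Take a sequence as in Definition \ref{D:new} and omit the index $k$. Data are evaluated along $z^k$, and $c$ denotes constants independent of $k$. If $\nu=0$, put $P=p$, $q=\mu$ and $R=0$. Otherwise define $Q=(Q_0,\dots,Q_{\nu-1})$, $P$ and $q$ by
\[
\dot Q_0=\mu,\qquad\dot Q_i=-Q_{i-1},\qquad P=p+Dh^TQ,\qquad q=-Q_{\nu-1}.
\]
By (O1), we can choose $Q(t_1)$ so that $Dh(x(t_1))P(t_1)=0$.

Differentiating the first identity in (O2) with respect to $x$ and $u$ gives
\[
\nabla_x^2(Q_i\cdot h_i)f+f_x^TDh_i^TQ_i=D_xh_{i+1}^TQ_i,\qquad Dh_i\,f_u=D_uh_{i+1}.
\]
Insert these identities and $\dot x=f+w_z$ into \eqref{E:adj}. The sum over $i$ telescopes, and
\begin{equation}\label{E:reduced}
-\dot P=f_x^TP+D_xh_\nu^Tq+\varepsilon-R,\qquad f_u^TP+D_uh_\nu^Tq=\zeta-\eta,
\end{equation}
where $R:=\sum_{i<\nu}\nabla_x^2(Q_i\cdot h_i)w_z$.

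By (O3) and \eqref{E:reduced}, $|q|\le c(|P|+|\eta|)$. By the second identity in (O2), $|F^Tp|\le c(|P|+|q|)$. The normalization \eqref{E:norm} therefore gives
\[
1\le c\,(\lambda+\|P\|_\infty)+o(1).
\]
We may thus rescale so that $\lambda+\|P\|_\infty=1$, while keeping \eqref{E:compl} and the convergence of the residuals.

The second identity in (O2) also gives $\nabla_x^2(Q_i\cdot h_i)F=0$ for $i<\nu-1$. By (O1), $|Q|\le c(|P|+|p|)$. Writing $w_z=Fe+\varrho$, we obtain
\[
|R|\le c\,|q||e|+c\,(|P|+|p|)|\varrho| .
\]
Both $e$ and $\varrho$ tend to zero uniformly, so $\|R\|_1\to0$ by \eqref{E:compl}.

It follows that $q$, $\zeta$ and $\dot P$ are uniformly integrable. Along a subsequence they converge weakly in $L^1$, $P$ converges uniformly, and $\lambda$ converges. Since $z^k\to\bar z$ uniformly and $U$ is convex, we can pass to the limit in \eqref{E:reduced} and in $\zeta\in\Nc_U(u)$. The transversality condition follows from \eqref{E:tr} and the definition of $\mathcal K$.

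In the limit $|q|\le c|P|$, so $|\dot P|\le c|P|$. Together with $\lambda+\|P\|_\infty=1$, Gronwall's inequality gives $\lambda+|P(t_1)|>0$.
\end{proof}

These are the conditions that one expects from index reduction; see \cite{Gerdts} for index two. The last line of the theorem excludes the trivial solutions $P=Dh^TQ$ of the reduced adjoint equation. Theorem \ref{T:exact} shows that all of this information is already in Theorem \ref{T:main}, which does not refer to the order of the constraint or to its derivatives along the flow.

\section{Conclusions}\label{S:concl}

Weak local minimizers of (P) satisfy an asymptotic maximum principle under Lipschitz continuity and closedness alone. Neither convexity nor a constraint qualification is needed. The nontriviality condition can be imposed on the integral of the costate along the control channel, and this removes the degeneracy of Proposition \ref{P:empty} for regular constraints of every order. In the smooth case, the principle excludes exactly the uniformly improvable processes.

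The result does not fully match the finite-dimensional one. Like any Fritz John condition, it holds regardless of the cost when the system is abnormal, which here means that small defects cannot be corrected at a linear rate. We obtain $\lambda_k=1$ when there is no defect gap. We have not decided whether $\lambda_k=1$ is always possible when such a gap is present.

\end{document}
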